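# Separating Variables with Missing Data: Exact Majorizing-Functions Samplers for Large Scale Regularized Likelihood Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Pierro's majorizing functions use convexity, instead of missing data, to separate the variables of a regularized likelihood. We show that missing data can do the same at a logarithmic price. For every sum of $m$ convex ridge functions with Lipschitz derivatives, plus a separable convex term, we construct explicit missing data given which the unknowns are exactly independent. The resulting Gibbs sampler preserves the posterior exactly and updates all the unknowns at once. Its expected work per iteration is of the same order as that of the optimization algorithm.

Suppose that the objective is strongly convex, with condition number $\kappa$ relative to the quadratic version of De Pierro's majorizing function. Then the sampler reaches total variation error $\varepsilon$ in $10\kappa\log^2(4m\kappa(1+H_0)/\varepsilon)$ iterations, where $H_0$ is the initial relative entropy. We also prove two lower bounds on the missing information of separating models. It cannot be kept within a constant factor of De Pierro's curvature. For matrices with entries of both signs, it can exceed the curvature of the best separable majorizing function by a factor of order $\sqrt n/\log n$ in dimension $n$.

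**Keywords:** Majorizing Functions, Missing Data, Data Augmentation, Regularization, Mixing Time.

## 1 Introduction

A choice of missing data yields two algorithms: the EM algorithm [11], which computes a posterior mode, and the data augmentation algorithm [24], which samples the posterior.

Let $\pi\propto e^{-G}$ be a posterior density on $\mathbb R^n$, with the observations fixed. A *model* is a jointly measurable family of densities $k(Z|x)$ for the missing data $Z$. Up to sign and an additive constant, its E-step at $u$ is

$$\Phi(v,u)=G(v)+K(u,v),\qquad K(u,v)=\mathrm{KL}\big(k(\cdot|u)\,\|\,k(\cdot|v)\big). \tag{1}$$

The EM algorithm minimizes $\Phi(\cdot,u)$. The sampler draws $Z$ given $x$, and then a new $x$ given $Z$, so it leaves $\pi$ invariant. We call the model *separating* if

$$e^{-G(x)}k(Z|x)=\prod_{j=1}^n f_j(Z,x_j). \tag{2}$$

Both updates of $x$ then split into $n$ univariate problems. The standard example is emission tomography [23], where $Z$ records the pixel in which each detected photon originated.

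De Pierro [12] observed that, for optimization, this separation follows from convexity alone. He used the observation to treat general likelihoods and regularization terms. His argument produces no missing data, and hence no sampler. Meng [21] asked whether majorizing functions always come from some model; see also [26]. We ask whether De Pierro's problems have a *separating* model whose E-step is nearly as tight as his majorizing function, and whose sampler is nearly as fast as his algorithm.

We put the likelihood and regularization terms in a single list and consider

$$G(x)=F(x)+r(x),\qquad F(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle),\qquad r(x)=\sum_{j=1}^n r_j(x_j). \tag{3}$$

The matrix $A$ with rows $a_i$ has no zero row or column, and $|A|$ denotes its entrywise absolute value. Each $r_j$ is convex, lower semicontinuous, and finite on an interval with nonempty interior. In particular, $r$ may impose $x\ge0$. We assume that $e^{-G}$ is integrable and that each $g_i$ is convex with a Lipschitz derivative. After rescaling the rows,

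$$0\le g_i''\le1\quad\text{almost everywhere.} \tag{4}$$

A function $g_i$ that is needed only on $[0,\infty)$ is continued linearly to the left.

The examples include least squares, logistic regression, transmission tomography, emission tomography with a positive background, and the quadratic, Huber and $\log\cosh$ penalties. Poisson terms with zero background do not satisfy (4).

Exact augmentations with Gaussian conditionals are known for particular losses, such as the probit and logistic ones [1, 22]. The split Gibbs sampler [25] accepts general losses, but its invariant law is biased. General measures can be decomposed into pieces that are close to products [6, 13], whereas (2) requires exact products. Our construction borrows two devices. Auxiliary Poisson variables turn the exponential of a sum into a product, as in [7, 27]. An auxiliary normal vector separates a quadratic form, as in [16, 20]. The heat equation lets us apply them to every function satisfying (4).

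Regarding rates, the high-accuracy samplers of [2, 15] use about $\kappa\sqrt n$ gradients for smooth unconstrained problems. Polylogarithmic dependence on $n$ was obtained for sums of ridge functions in [18], without constraints, under bounds on all derivatives and an incoherence condition. Dimension-free entropy contraction is known for probit data augmentation [5] and for the random-scan Gibbs sampler [4]. The bound of [4] on total work is at least as good as ours. That sampler, however, changes one coordinate at a time and needs the individual entries of $A$, as do parallel simulations of single-site dynamics [19]. Ours changes all coordinates together and has a version that uses only forward and back projections.

Section 2 constructs the missing data and the algorithm. Section 3 proves the rate of convergence, Section 4 proves the lower bounds, and Section 5 lists some open questions.

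## 2 The Missing Data and the Algorithm

We start from the majorizing function. For each $i$, take positive weights $\lambda_{ij}$ on the support of $a_i$ with sum one. The additive convexity inequality of [12] is

$$g_i(\langle a_i,v\rangle)\le\sum_j\lambda_{ij}\,g_i\Big(\langle a_i,u\rangle+\frac{a_{ij}}{\lambda_{ij}}(v_j-u_j)\Big). \tag{5}$$

Put $D_i=\operatorname{diag}(a_{ij}^2/\lambda_{ij})$, with zeros off the support of $a_i$. Let $D=\sum_iD_i$ and $\|x\|_D^2=x^tDx$. By (4) and (5), $G$ is majorized by

$$\Psi(v,u)=F(u)+\langle\nabla F(u),v-u\rangle+\tfrac12\|v-u\|_D^2+r(v). \tag{6}$$

This quadratic version of De Pierro's function is the separable paraboloidal surrogate of [14]. The construction below uses only that

$$D_i\succeq a_ia_i^t,\qquad D\succ0. \tag{7}$$

The $D_i$ may therefore also be block diagonal.

For a vector $w>0$, a useful choice is

$$\lambda_{ij}=\frac{|a_{ij}|w_j}{\langle|a_i|,w\rangle},\qquad D=\operatorname{diag}\Big(\frac{(|A|^t|A|w)_j}{w_j}\Big). \tag{8}$$

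When $A\ge0$, this family is as good as any diagonal $D'\succeq A^tA$. Indeed, taking $w$ to be a Perron vector on each irreducible block of $D'^{-1}A^tA$ gives $D\preceq D'$.

Let $\gamma_\tau$ be the $N(0,\tau)$ density. We use a parameter $\delta\in[0,1)$. The algorithm has $\delta=0$, and positive values serve in its analysis. Put $g_i^\delta=g_i*\gamma_\delta$, with $g_i^0=g_i$, and define $F_\delta$, $G_\delta$ and $\pi_\delta$ accordingly. By (4),

$$G\le G_\delta\le G+m\delta/2. \tag{9}$$

Consider one term $g=g_i$, and let $t=\langle a_i,x\rangle$. Its majorizing parabola at $z$ is

$$q(s,z)=g(z)+g'(z)(s-z)+\tfrac12(s-z)^2 .$$

Let $\nu$ be Lebesgue measure on $(\delta,1)$ plus a unit mass at $1$, and define

$$\beta_z(s,\tau)=\begin{cases}q(s,z)-g(s)&\text{if }\tau=1,\\[2pt] g''(s)/2&\text{if }\delta<\tau<1.\end{cases} \tag{10}$$

Both expressions are nonnegative, and the first is at most $(s-z)^2/2$. The heat equation gives

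$$g*\gamma_1-g^\delta=\frac12\int_\delta^1g''*\gamma_\tau\,d\tau .$$

Since $q(\cdot,z)*\gamma_1=q(\cdot,z)+\frac12$, we obtain the identity on which the construction rests:

$$\iint\beta_z(s,\tau)\,\gamma_\tau(s-t)\,ds\,\nu(d\tau)=q(t,z)+\tfrac12-g^\delta(t). \tag{11}$$

The missing data for this term are a point $z\sim N(t,1)$ and, given $z$, a Poisson process $\Pi$ of pairs $(s,\tau)$ with intensity $\beta_z(s,\tau)\gamma_\tau(s-t)\,ds\,\nu(d\tau)$. By (11), $\Pi$ is almost surely finite. Set

$$W_i=2+\sum_{(s,\tau)\in\Pi}\frac1\tau,\qquad b_i=2z-g'(z)+\sum_{(s,\tau)\in\Pi}\frac s\tau . \tag{12}$$

These data are drawn independently for $i=1,\dots,m$. Next put

$$D(W)=\sum_iW_iD_i,\qquad C(W)=\sum_iW_i(D_i-a_ia_i^t)\succeq0. \tag{13}$$

Given the preceding data, draw $\zeta\sim N(C(W)^{1/2}x,I)$, and let $\eta=C(W)^{1/2}\zeta$. We write $Z$ for all these variables together and $k_\delta(Z|x)$ for their density. It is defined for every $x\in\mathbb R^n$. Let $K_\delta$ be the divergence in (1) for this model.

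**Proposition 1.** Assume (4) and (7).

(i) For $0\le\delta<1$, up to a factor depending only on $Z$,

$$e^{-G_\delta(x)}k_\delta(Z|x)\ \propto\ \exp\Big(-\tfrac12x^tD(W)x+\langle A^tb+\eta,x\rangle-r(x)\Big). \tag{14}$$

Thus the model is separating when the $D_i$ are diagonal.

(ii) For $\delta>0$, the E-step is

$$G_\delta(v)+K_\delta(u,v)=F_\delta(u)+\langle\nabla F_\delta(u),v-u\rangle+\tfrac12\|v-u\|^2_{D(\overline W)}+r(v), \tag{15}$$

where $\overline W_i=E(W_i|u)\le\Lambda_\delta:=3+\frac12\log(1/\delta)$. Moreover,

$$K_\delta(u,v)\le\tfrac12\Lambda_\delta\|v-u\|_D^2\qquad\text{for all }u,v\in\mathbb R^n. \tag{16}$$

**Proof.** A finite Poisson process with intensity $\lambda\,d\sigma$ has density $e^{-\int\lambda\,d\sigma}\prod_{y\in\Pi}\lambda(y)$ with respect to $\sum_N\sigma^{\otimes N}/N!$. By (11), the density of $(z,\Pi)$ is therefore

$$\gamma_1(z-t)\;e^{g^\delta(t)-q(t,z)-1/2}\prod_{(s,\tau)\in\Pi}\beta_z(s,\tau)\gamma_\tau(s-t).$$

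As a function of $t$, this is proportional to $\exp(g^\delta(t)-\frac12W_it^2+b_it)$. As a function of $x$, the density of $\zeta$ is proportional to $\exp(-\frac12x^tC(W)x+\langle\eta,x\rangle)$. Multiplying these densities, we get

$$\log k_\delta(Z|x)=F_\delta(x)-\tfrac12x^tD(W)x+\langle A^tb+\eta,x\rangle+\text{const}(Z).$$

This proves (i).

For $\delta>0$, the variables $W$, $b$ and $\eta$ are integrable. Taking expectations given $u$ yields

$$K_\delta(u,v)=F_\delta(u)-F_\delta(v)+\langle p(u),v-u\rangle+\tfrac12\|v-u\|^2_{D(\overline W)}$$

for some vector $p(u)$. Since $K_\delta(u,\cdot)$ is minimal at $u$, we have $p(u)=\nabla F_\delta(u)$. This gives (15). With $t=\langle a_i,u\rangle$, the bounds on (10) give

$$\overline W_i\le2+E\,\frac{(z-t)^2+1}2+\int_\delta^1\frac{d\tau}{2\tau}=\Lambda_\delta .$$

Now (16) follows from the convexity of $F_\delta$. ■

**The Algorithm:** Take $\delta=0$. Given $x^k$:

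1. For every $i$, draw $(z,\Pi)$ with $t=\langle a_i,x^k\rangle$, and compute $W_i$ and $b_i$ by (12).
2. Draw $\eta\sim N(C(W)x^k,\,C(W))$.
3. Draw $x^{k+1}$ from the density proportional to (14).

We denote its transition kernel by $P$, and the kernel for $\delta>0$ by $P_\delta$. By Proposition 1, $P$ preserves $\pi$ and $P_\delta$ preserves $\pi_\delta$.

Step 1 is carried out by thinning.

- For the points with $\tau<1$, draw a Poisson number of candidates with mean $1/2$. Each has $\tau$ uniform on $(0,1)$ and $s\sim N(t,\tau)$, and is kept with probability $g''(s)$.
- For the points with $\tau=1$, thin the dominating intensity $((s-t)^2+(z-t)^2)\gamma_1(s-t)$. In the variable $s-t$, this is a combination of a symmetrized $\chi_3$ law and a normal law.

On average there are $5/2$ candidates per row.

With the matrices $D_i$ that come from (5), the centered noise in Step 2 can be generated as

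$$\sum_{i:\,a_{ij}\ne0}\sqrt{W_i}\;a_{ij}\Big(\frac{\xi_{ij}}{\sqrt{\lambda_{ij}}}-\sum_l\sqrt{\lambda_{il}}\,\xi_{il}\Big),\qquad j=1,\dots,n,$$

where the $\xi_{ij}$ are independent standard normals. Step 3 consists of $n$ independent univariate draws. They are truncated normals if $r$ only imposes $x\ge0$.

We count a univariate draw, or an evaluation of $g_i$, $g_i'$ or $g_i''$, as one operation. The expected work per iteration is then proportional to the number of nonzero entries of $A$, as in [12].

## 3 Convergence Results

Our first lemma applies to any model. It says that the usual proof of a linear rate for a majorizing-functions algorithm also gives that rate for the sampler.

**Lemma 2.** Let $\pi\propto e^{-G}$, with $G$ convex and with domain $X$. Let $P$ be the data augmentation kernel of a model with E-step (1). Suppose that, for some $\theta\in(0,1)$ and $e_0\ge0$,

$$\Phi\big((1-\theta)u+\theta w,\,u\big)\le(1-\theta)G(u)+\theta G(w)+e_0\qquad(u,w\in X). \tag{17}$$

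Then every probability measure $\mu$ on $X$ satisfies

$$\mathrm{KL}(\mu P\|\pi)\le(1-\theta)\,\mathrm{KL}(\mu\|\pi)+e_0 .$$

For comparison, take $e_0=0$ and let $w$ minimize $G$. Then (17) shows that an EM step multiplies $G-\min G$ by at most $1-\theta$.

**Proof.** Normalize $G$ so that $\int e^{-G}=1$. We use the variational formula

$$\mathrm{KL}(\mu\|\mu')=\sup_\varphi\Big(\int\varphi\,d\mu-\log\int e^\varphi d\mu'\Big), \tag{18}$$

where $\varphi$ ranges over bounded measurable functions. Fix such a $\varphi$, and put $\psi=P\varphi$ and $h=Pe^\varphi$.

The next iterate depends on the current one only through $Z$. Hence $\mathrm{KL}(P(u,\cdot)\|P(v,\cdot))\le K(u,v)$, and (18) gives

$$\psi(u)\le\log h(v)+K(u,v). \tag{19}$$

For $v=(1-\theta)u+\theta w$, inequalities (17) and (19) imply

$$e^{e_0}h(v)e^{-G(v)}\ge\big(e^{\psi(u)/(1-\theta)-G(u)}\big)^{1-\theta}\big(e^{-G(w)}\big)^\theta .$$

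Extend the three functions here by zero outside $X$. The Prékopa–Leindler inequality states that nonnegative measurable functions with $f((1-\theta)u+\theta w)\ge f_0(u)^{1-\theta}f_1(w)^\theta$ for all $u,w$ satisfy $\int f\ge(\int f_0)^{1-\theta}(\int f_1)^\theta$. Since $\pi P=\pi$, it gives

$$(1-\theta)\log\int e^{\psi/(1-\theta)}d\pi\le e_0+\log\int h\,d\pi=e_0+\log\int e^\varphi d\pi . \tag{20}$$

Apply (18) to $\psi/(1-\theta)$ and use (20):

$$\int\varphi\,d(\mu P)=\int\psi\,d\mu\le(1-\theta)\mathrm{KL}(\mu\|\pi)+e_0+\log\int e^\varphi d\pi .$$

Taking the supremum over $\varphi$ finishes the proof. ■

The use of (19) is a dual form of the shifted chain rule of [3], and the use of the Prékopa–Leindler inequality follows [9]. When $Z$ is $x$ plus Gaussian noise, the conclusion is contained in [10].

The lemma also applies to existing samplers. In logistic regression with design matrix $A$, the Pólya–Gamma precisions [22] have mean at most $1/4$. The computation in Proposition 1(ii) then gives $K(u,v)\le\frac18\|A(u-v)\|^2$. For a normal prior with covariance $\Sigma$, (17) holds with $e_0=0$ and $1/\theta=1+\frac14\|A\Sigma A^t\|$. Conductance bounds for that sampler appear in [17].

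We return to (3), and assume from now on in this section that, for some $\kappa\ge1$,

$$G(x)-\frac1{2\kappa}\|x\|_D^2\quad\text{is convex.} \tag{21}$$

For $\Lambda>0$, $\theta=1/(1+\kappa\Lambda)$ and $v=(1-\theta)u+\theta w$, this gives

$$G(v)+\tfrac12\Lambda\|v-u\|_D^2\le(1-\theta)G(u)+\theta G(w). \tag{22}$$

Since $\Psi(v,u)\le G(v)+\frac12\|v-u\|_D^2$, minimizing (6) repeatedly gives the rate $1-1/(1+\kappa)$. Our main result is that the sampler loses only logarithmic factors against this bound.

**Theorem 3.** Assume (4), (7) and (21). Let $\mathrm{KL}(\mu\|\pi)\le H_0<\infty$ and $0<\varepsilon\le1$. Then

$$\|\mu P^k-\pi\|_{TV}\le\varepsilon\qquad\text{for all }\ k\ge10\,\kappa\log^2\frac{4m\kappa(1+H_0)}{\varepsilon}.$$

**Proof.** Put

$$N=\frac{4m\kappa(1+H_0)}\varepsilon,\qquad \ell=\log N,\qquad\delta=N^{-4}.$$

Then $4/3\le\ell\le N$ and $\Lambda_\delta=3+2\ell$. Hence $\theta=1/(1+\kappa\Lambda_\delta)\ge1/(5\kappa\ell)$. The distance to $\pi$ is nonincreasing in $k$, so it suffices to treat $k=\lceil10\kappa\ell^2\rceil$.

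By (9), (16) and (22), the model for $G_\delta$ satisfies (17) with $e_0=m\delta/2$. By (9), $|\log(\pi/\pi_\delta)|\le m\delta/2\le1$ on the domain of $G$. Thus $\mathrm{KL}(\mu\|\pi_\delta)\le1+H_0$. Iterating Lemma 2,

$$\mathrm{KL}(\mu P_\delta^k\|\pi_\delta)\le e^{-k\theta}(1+H_0)+\frac{m\delta}{2\theta}\le\frac{1+H_0}{N^2}+\frac{5m\kappa\ell}{2N^4}\le\frac{\varepsilon^2}8 .$$

Pinsker's inequality gives $\|\mu P_\delta^k-\pi_\delta\|_{TV}\le\varepsilon/4$.

From a given state, a step of $P_\delta$ is a step of $P$ in which the Poisson points with $\tau\le\delta$ are deleted. The expected number of such points, over all rows, is at most $m\delta/2$. The two chains can therefore be coupled to agree for $k$ steps, except with probability at most $km\delta/2$. Also $\|\pi_\delta-\pi\|_{TV}\le m\delta/2$. Hence

$$\|\mu P^k-\pi\|_{TV}\le\frac\varepsilon4+\frac{(k+1)m\delta}2\le\frac\varepsilon4+\frac{6m\kappa\ell^2}{N^4}\le\varepsilon .\qquad ■$$

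**Remark.** Instead of (21), it is enough that $\pi$ satisfy the logarithmic Sobolev inequality $\mathrm{Ent}_\pi(f^2)\le2\kappa\int\|\nabla f\|_{D^{-1}}^2d\pi$. The theorem then holds with $2\kappa$ in place of $\kappa$. Indeed, by (9) and the Holley–Stroock perturbation argument, $\pi_\delta$ satisfies this inequality with constant $2\kappa$. For bounded $f$, put $Qf(u)=\inf_v[f(v)+\frac12\Lambda_\delta\|u-v\|_D^2]$. Theorem 2.1 of [8] states that $\|e^{Qf}\|_{1+1/(2\kappa\Lambda_\delta)}\le\|e^f\|_1$, with norms taken under $\pi_\delta$. Together with (16) and (19), this gives (20) with $e_0=0$.

A warm start is not needed, because the majorizing function supplies a suitable initial law.

**Proposition 4.** Assume (21). Let $G(u)<\infty$ and $\mu\propto e^{-\Psi(\cdot,u)}$. Then

$$\mathrm{KL}(\mu\|\pi)\le G(u)-\min G+n\log(1+\kappa).$$

**Proof.** Since $\Psi\ge G$, we have $\mathrm{KL}(\mu\|\pi)\le\log\big(\int e^{-G}/\int e^{-\Psi(\cdot,u)}\big)$. For $\theta=1/(1+\kappa)$, inequality (22) gives

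$$\Psi((1-\theta)u+\theta w,u)\le G(w)+G(u)-\min G .$$

A change of variables yields $\int e^{-\Psi(\cdot,u)}\ge\theta^ne^{-(G(u)-\min G)}\int e^{-G}$. ■

In large problems the matrix is often available only through projections. The sampler can be run in that setting as well.

**Corollary 5.** Assume (4), and let $G$ be $\alpha$-strongly convex. Suppose we are given $\alpha$, a number $L\ge\max(\alpha,\|\,|A|\,\|^2)$, a point $u$ and a number $\Gamma\ge G(u)-\min G$. For $0<\varepsilon\le1$, a sample within total variation distance $\varepsilon$ of $\pi$ can be produced with

$$O\Big(\frac L\alpha\log^3\frac{2mnL(1+\Gamma)}{\alpha\varepsilon}\Big)$$

products of $A$, $|A|$ and their transposes with vectors, and no other access to $A$.

**Proof.** Let $H=|A|^t|A|$ and $p=\lceil\log_2n\rceil$, and put $w=\sum_{l=0}^{p}(H/2L)^l\mathbf 1$. The entries of $(H/2L)^{p+1}\mathbf 1$ are at most $2^{-p-1}\sqrt n\le1$. Hence $Hw\le2Lw$.

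Use the weights (8), and double every $D_i$. Then $D\preceq4LI$, so (21) holds with $\kappa=4L/\alpha$. The diagonal of $D(W)$ costs one product with $|A|^t$.

Only the noise in Step 2 needs attention. Write

$$C(W)=D(W)^{1/2}(I-M)D(W)^{1/2},\qquad M=D(W)^{-1/2}A^t\operatorname{diag}(W)A\,D(W)^{-1/2}.$$

The doubling ensures that $0\preceq M\preceq\frac12I$ for every $W$. Let $T_d$ be the Taylor polynomial of degree $d$ of $\sqrt{1-t}$. On $[0,\frac12]$ we have $1\le T_d(t)/\sqrt{1-t}\le1+2^{-d}$.

Generate the noise as $D(W)^{1/2}T_d(M)\xi$, with $\xi\sim N(0,I)$. For $\sigma\ge1$, the distance between $N(0,1)$ and $N(0,\sigma^2)$ is at most $\sigma-1$. Diagonalizing $M$, we see that each iteration changes by at most $n2^{-d}$ in total variation.

Take the number $k$ of iterations given by Theorem 3 and Proposition 4 for accuracy $\varepsilon/2$, and take $d=\lceil\log_2(2nk/\varepsilon)\rceil$. ■

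In the problems of [12], the likelihood rows are nonnegative and the usual regularization rows are sparse differences. Products with $|A|$ then cost the same as products with $A$.

At the other extreme, all the variables may be kept in one block.

**Corollary 6.** Let $r=0$, let $A$ have full column rank, and suppose that $1/\kappa\le g_i''\le1$. With $D_i=a_ia_i^t$, each iteration requires one weighted least squares solve, and Theorem 3 holds with this $\kappa$, however ill conditioned $A$ is.

**Proof.** Here $D=A^tA$, so (21) holds. Since $C(W)=0$, Step 3 is performed by solving

$$A^t\operatorname{diag}(W)A\,x=A^t\big(b+\operatorname{diag}(W)^{1/2}\xi\big),\qquad\xi\sim N(0,I).\qquad ■$$

For example, take such pair potentials on the edges of any connected graph, with one vertex pinned. The resulting random field is sampled with $\kappa$ times a polylogarithmic number of Laplacian solves.

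## 4 Lower Bounds

In this section models are defined for all $x\in\mathbb R^n$. The *cost* of a model is the least $\Lambda\in[0,\infty]$ such that $K(u,v)\le\frac12\Lambda\|u-v\|^2$ for all $u,v$. For a regular model, it bounds the missing Fisher information. For $\delta>0$, Proposition 1 gives a separating model of $G_\delta$ with cost at most $\Lambda_\delta\|D\|$.

For a density $\rho$ on $\mathbb R$, put $\hat\rho(\xi)=\int e^{-i\xi x}\rho(x)\,dx$ and $J(\rho)=\|(\sqrt\rho)'\|_2^2$. We set $J(\rho)=\infty$ if $\sqrt\rho\notin H^1$.

**Lemma 7.** (i) Let $p$ be a probability density with $\sqrt p\in H^1(\mathbb R^n)$. Let $k$ be a model of cost $\Lambda$ such that $p(x)k(Z|x)$ factors as in (2). Then the conditional densities $\rho_{Z,j}$ of $x_j$ given $Z$ satisfy

$$E\,J(\rho_{Z,j})\le2\|\partial_j\sqrt p\|_2^2+\Lambda .$$

(ii) $|\hat\rho(\xi)|^2\le\big(1+\xi^2/(4J(\rho))\big)^{-1}$.

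(iii) $\sum_{l\ge1}16^l|\hat\rho(4^l)|^2\le50\,J(\rho)$.

Part (ii) is known [28], and (iii) is modeled on Paley's inequality for lacunary coefficients [29].

**Proof.** (i) The quantity $E\|\sqrt{\rho_{Z,j}}(\cdot+h)-\sqrt{\rho_{Z,j}}\|_2^2$ is the squared $L^2$ distance between $\sqrt{pk}$ and its translate by $h$ in the variable $x_j$. We have

$$\int\big(\sqrt{k(\cdot|u)}-\sqrt{k(\cdot|v)}\big)^2\le K(u,v).$$

That squared distance is therefore at most $h^2(2\|\partial_j\sqrt p\|_2^2+\Lambda)$. Divide by $h^2$, let $h\to0$, and apply Fatou's lemma.

For the other two parts, let $f=\sqrt\rho$ and assume that $J=J(\rho)<\infty$.

(ii) After a translation, $c=|\hat\rho(\xi)|=\int\cos(\xi x)\rho(x)\,dx$. Integration by parts and the Cauchy–Schwarz inequality give

$$|\xi|c=2\Big|\int\sin(\xi x)ff'\Big|\le2\sqrt{J(1-c^2)} .$$

(iii) Let $\tilde f$ be the unitary Fourier transform of $f$, so that $\hat\rho=\tilde f*\tilde f$. For $\omega>0$, symmetry gives

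$$|\hat\rho(\omega)|\le2\int_{\omega/2}^\infty|\tilde f(\xi)\tilde f(\omega-\xi)|\,d\xi\le2\|\tilde f\mathbf 1_{[\omega/2,2\omega)}\|_2+2\|\tilde f\mathbf 1_{|\xi|\ge\omega}\|_2^2 .$$

The last squared norm is at most $\min(1,J/\omega^2)$. For $\omega=4^l$, the intervals $[\omega/2,2\omega)$ are disjoint. The sum in (iii) is thus at most

$$32J+8\sum_l\min(16^l,J^216^{-l})\le50J .\qquad ■$$

The next theorem shows that the factor $\Lambda_\delta$ cannot be replaced by a constant, even for two pixels.

**Theorem 8.** Consider the objectives $G(x)=g(x_1+x_2)+\frac14(x_1-x_2)^2$ with $\frac14\le g''\le\frac34$. There are absolute constants $c,C>0$ with the following property. For each $\delta\in(0,1/16]$, there is such a $g$ for which every separating model of $G_\delta$ has cost at least $c\sqrt{\log(1/\delta)}-C$. There is also such a $g$ for which $G$ has no separating model of finite cost.

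**Proof.** For $2\pi$-periodic functions, a hat denotes a Fourier coefficient. Let $c_l\ge0$ satisfy $\sum c_l^2\le2$. The imaginary parts of the Riesz products $\prod_{l\le p}(1+ic_l\cos4^lt)$ are bounded by $e$ (see [29] for this device). They have mean zero, and their coefficient at $4^l$ is $c_l/2$ for $l\le p$. A weak-* limit is a real function $\sigma$ with

$$|\sigma|\le e,\qquad\hat\sigma(0)=0,\qquad\hat\sigma(4^l)=c_l/2 .$$

Let $U$ be periodic with mean one and $U''=-\epsilon_0\sigma$. For a small absolute constant $\epsilon_0$, we have $\frac12\le U\le\frac32$ and $|(\log U)''|\le\frac14$. Take $g(t)=t^2/4-\log U(t)$. Then

$$e^{-G_\delta(x)}\propto e^{-\|x\|^2/2}\,U_\delta(x_1+x_2),\qquad U_\delta=\exp(\gamma_\delta*\log U).$$

Here $U_0=U$ and $|U_\delta-U|\le\delta$.

A separating model remains separating if we replace $e^{-\|x\|^2/2}$ by $\chi(x_1)\chi(x_2)$, where $\chi$ is the density proportional to $\sin^2(x/2)/x^2$. Call the resulting probability density $p_*$. The $H^1$ norm of $\sqrt{p_*}$ is bounded by an absolute constant. Since $\hat\chi$ vanishes at the nonzero integers,

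$$\frac{\hat U_\delta(4^l)}{\hat U_\delta(0)}=\int e^{-i4^l(x_1+x_2)}p_*(x)\,dx=E\,\hat\rho_{Z,1}(4^l)\hat\rho_{Z,2}(4^l).$$

If the model has cost $\Lambda$, Lemma 7(i) and (iii) now give

$$\sum_l16^l|\hat U_\delta(4^l)|\le C'(1+\Lambda), \tag{23}$$

with $C'$ absolute. On the other hand, $16^l\hat U(4^l)=\epsilon_0c_l/2$.

For $\delta=0$, take $c_l=1/l$. The series in (23) diverges, so $\Lambda=\infty$.

For $\delta>0$, let $p=\lfloor\log_{16}(1/\delta)\rfloor$. Take $c_l=p^{-1/2}$ for $l\le p$, and $c_l=0$ otherwise. The left side of (23) is at least

$$\frac{\epsilon_0\sqrt p}2-\delta\sum_{l\le p}16^l\ \ge\ \frac{\epsilon_0\sqrt p}2-2 .\qquad ■$$

When $A\ge0$, formula (8) and Proposition 1 match every diagonal bound on $A^tA$ up to the factor $\Lambda_\delta$. This fails for matrices with entries of both signs.

**Theorem 9.** Let $n$ be a sufficiently large power of two, and let $\sqrt n\,A$ be a Hadamard matrix. There is an analytic $g$ with $\frac14\le g''\le\frac34$ such that every separating model of $G(x)=\sum_ig(\langle a_i,x\rangle)$ has cost at least $c\sqrt n/\log n$, with $c>0$ absolute.

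Since $\nabla^2G\preceq I$, this objective has a separable quadratic majorizing function of curvature one.

**Proof.** Put $\beta=32/\sqrt n$ and $\omega^2=1/(4\beta)$, and define

$$g(t)=\frac{t^2}4-\beta\cos\omega t,\qquad S(x)=\frac1{\sqrt n}\sum_i\cos(\omega\langle a_i,x\rangle).$$

Under $\pi$, the variables $\langle a_i,x\rangle$ are independent, with density proportional to $e^{-g}$. Under $N(0,2)$, every power of $\cos\omega t$ has nonnegative mean, and the square has mean at least $\frac12$. Expanding $e^{\beta\cos\omega t}$ shows that each cosine has mean at least $\beta e^{-\beta}/2\ge\beta/4$ under $\pi$. So $S$ has mean at least $8$ and variance at most $1$. Therefore

$$\pi(S\ge4)\ge15/16. \tag{24}$$

Let $M=\omega^2/(16\log n)$. Call a product density $\rho$ *diffuse* if at least $3n/4$ of its factors have $J\le M$. For $i\ne i'$, each of the vectors $\xi=\omega(a_i\pm a_{i'})$ has $n/2$ entries of modulus $2\omega/\sqrt n$. If $\rho$ is diffuse, at least $n/4$ of these entries correspond to factors with $J\le M$. By Lemma 7(ii),

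$$\Big|\int e^{i\langle\xi,x\rangle}\rho(x)\,dx\Big|\le\Big(1+\frac{16\log n}n\Big)^{-n/8}\le\frac1n .$$

Expanding the square gives $\int S^2\rho\le2$, and hence $\rho(S\ge4)\le1/8$.

A separating model writes $\pi$ as a mixture of the product densities $\prod_j\rho_{Z,j}$. By (24), these fail to be diffuse with probability at least $1/2$. Thus $\sum_jE\,J(\rho_{Z,j})\ge nM/8$. Finally,

$$\|\partial_j\sqrt\pi\|_2^2=\frac14\int\partial_j^2G\,d\pi\le\frac14 .$$

Lemma 7(i) gives $\Lambda\ge M/8-1/2$, and $M=\sqrt n/(2048\log n)$. ■

## 5 Concluding Remarks

For terms with bounded curvature, the separation of variables that De Pierro obtained by convexity can also be obtained from missing data, coordinate by coordinate or in blocks. Under strong convexity, the posterior can then be sampled within logarithmic factors of the standard iteration bound for finding its mode with (6).

Several questions remain open. In the worst case, the least possible factor in (16) for separating models lies between the orders $\sqrt{\log(1/\delta)}$ and $\log(1/\delta)$, and we have not determined it. We have proved no rate for likelihoods with unbounded curvature at zero, for which the multiplicative majorizing function of [12] is the natural comparison. Finally, Theorem 9 restricts separating models only. We do not know whether another method attains the bound of Corollary 5 with $\|A\|$ in place of $\|\,|A|\,\|$, or with the square root of the condition number.

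## References

[1] J.H. Albert and S. Chib, "Bayesian analysis of binary and polychotomous response data". *J. Amer. Statist. Assoc.*, vol. 88, pp. 669-679, 1993.

[2] J.M. Altschuler and S. Chewi, "Faster high-accuracy log-concave sampling via algorithmic warm starts". *J. ACM*, vol. 71, 2024.

[3] J.M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities". arXiv:2311.14520.

[4] F. Ascolani, H. Lavenant and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity". arXiv:2410.00858.

[5] F. Ascolani and G. Zanella, "Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression". arXiv:2505.14343.

[6] T. Austin, "Multi-variate correlation and mixtures of product measures". arXiv:1809.10272.

[7] A. Beskos and G.O. Roberts, "Exact simulation of diffusions". *Ann. Appl. Probab.*, vol. 15, pp. 2422-2444, 2005.

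[8] S.G. Bobkov, I. Gentil and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations". *J. Math. Pures Appl.*, vol. 80, pp. 669-696, 2001.

[9] S.G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities". *Geom. Funct. Anal.*, vol. 10, pp. 1028-1052, 2000.

[10] Y. Chen, S. Chewi, A. Salim and A. Wibisono, "Improved analysis for a proximal algorithm for sampling". *Proc. COLT*, 2022.

[11] A.P. Dempster, N.M. Laird and D.B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm". *J. Roy. Stat. Soc. B*, vol. 39, pp. 1-38, 1977.

[12] A.R. De Pierro, "Majorizing-functions interior point methods for solving large scale regularized maximum likelihood problems". Accepted 1997.

[13] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation". arXiv:1811.11530.

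[14] H. Erdoğan and J.A. Fessler, "Ordered subsets algorithms for transmission tomography". *Phys. Med. Biol.*, vol. 44, pp. 2835-2851, 1999.

[15] J. Fan, B. Yuan and Y. Chen, "Improved dimension dependence of a proximal algorithm for sampling". *Proc. COLT*, 2023.

[16] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization". *IEEE Trans. Image Proc.*, vol. 4, pp. 932-946, 1995.

[17] H. Lee and K. Zhang, "Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression". arXiv:2412.07999.

[18] Y.T. Lee, Z. Song and S.S. Vempala, "Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities". arXiv:1812.06243.

[19] H. Liu and Y. Yin, "Simple parallel algorithms for single-site dynamics". *Proc. STOC*, 2022.

[20] Y. Marnissi, E. Chouzenoux, A. Benazza-Benyahia and J.-C. Pesquet, "An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension". *Entropy*, vol. 20, 110, 2018.

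[21] X.-L. Meng, Discussion of "Optimization transfer using surrogate objective functions". *J. Comput. Graph. Statist.*, vol. 9, pp. 35-43, 2000.

[22] N.G. Polson, J.G. Scott and J. Windle, "Bayesian inference for logistic models using Pólya–Gamma latent variables". *J. Amer. Statist. Assoc.*, vol. 108, pp. 1339-1349, 2013.

[23] L.A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography". *IEEE Trans. Med. Imaging*, vol. 1, pp. 113-122, 1982.

[24] M.A. Tanner and W.H. Wong, "The calculation of posterior distributions by data augmentation". *J. Amer. Statist. Assoc.*, vol. 82, pp. 528-540, 1987.

[25] M. Vono, D. Paulin and A. Doucet, "Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting". *J. Mach. Learn. Res.*, vol. 23, 2022.

[26] T.T. Wu and K. Lange, "The MM alternative to EM". *Statist. Sci.*, vol. 25, pp. 492-505, 2010.

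[27] R. Zhang and C. De Sa, "Poisson-minibatching for Gibbs sampling with convergence rate guarantees". *Proc. NeurIPS*, 2019.

[28] Z. Zhang, "Inequalities for characteristic functions involving Fisher information". *C. R. Math. Acad. Sci. Paris*, vol. 344, pp. 327-330, 2007.

[29] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
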